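\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\rtv}{\rho_{\mathrm{TV}}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Two Quadratics Suffice to Bound Convergence Rates in\\
Time-Varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Van~Scoy and Bianchin: on
quadratics with condition ratio $\kappa$ and a model of time variation of
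degree $n$, no gradient-based algorithm of minimal order has a worst-case
convergence rate below $\bigl(\tfrac{\kappa-1}{\kappa+1}\bigr)^{1/n}$.
We run the algorithm on two fixed objectives and combine the two
characteristic polynomials so that the algorithm cancels. Evaluating the
result at the origin gives the theorem. The argument extends to
matrix-valued filters. We also give one formula for a controller that
attains the bound for every model.
\end{abstract}

\section{Introduction}

When the data of an optimization problem change while it is being solved, as
they do in online learning and real-time control, the algorithm must follow a
moving minimizer. It can do so with vanishing error if it contains a model of
the motion~\cite{BCZ,IMP}, but the model has a cost in speed. Van~Scoy and
Bianchin~\cite[Thm.~1]{VSB} proved that, for condition ratio $\kappa$ and a
model with $n$ modes, the worst-case convergence rate of a minimal-order
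algorithm is at least
\begin{equation}\label{eq:TV}
    \rtv := \biggl(\frac{\kappa-1}{\kappa+1}\biggr)^{1/n}.
\end{equation}

Their proof first diagonalizes the problem to express the optimal rate as a
min-max problem over polynomial roots. It then estimates every elementary
symmetric function of those roots, deduces bounds on the coefficients of the
controller, transfers these to the coefficients of the model, and selects the
best of $n$ inequalities. We show that the controller need not be estimated
at all, because it can be eliminated. The min-max characterization is also
unnecessary, since two explicit objectives suffice.

{\it Contributions.}
The paper contains two results.
\begin{enumerate}
    \item We prove the bound~\eqref{eq:TV} in a few lines, under the
    hypotheses of~\cite{VSB} and starting from the definition of the rate.
    The proof uses the root test, the product of the roots of a polynomial,
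    and one triangle inequality.
    \item As a complement, we give a closed-form controller with rate $\rtv$
    for every $n$. It contains the designs found in~\cite{VSB} for
    $n=1,2,3$. The lower bound does not depend on this construction.
\end{enumerate}

{\it Related works.}
The closest work is~\cite{VSB}, which contains the only proof of the theorem
known to us. Its sequel~\cite{VSB2} treats synthesis for nonquadratic
objectives. For static problems, lower bounds were derived from
characteristic polynomials in~\cite{ASS} and from gain margin theory
in~\cite{UPS,WCJG}. For polynomial time variation and algorithms of
unrestricted order, the analogue of~\eqref{eq:TV} has $\sqrt{\kappa}$ in
place of $\kappa$~\cite{WPS}.

The same family of polynomials arises in multi-agent consensus, where
Laplacian eigenvalues play the role of curvatures. You and Xie~\cite{YX} used
the product of the closed-loop poles to obtain a necessary condition for
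consensus, which corresponds to~\eqref{eq:TV} after rescaling the poles; see
also~\cite{DYC} for consensus rates of high-order agents. The idea of
multiplying the poles is therefore not ours, and the resulting estimate is
also one of those in~\cite{VSB}. Our simplification concerns the rest of the
argument. We obtain that estimate directly from two trajectories, with no
diagonalization or state-space realization, and pass from it to the theorem
by a single identity.

{\it Notation:}
We write $\real[z]$, $\real^d[z]$, and $\real^{d\times d}[z]$ for real scalar,
vector, and matrix polynomials, and $e_1,\ldots,e_d$ for the standard basis of
$\real^d$. The $\mathcal{Z}$-transform of a sequence $\{x_k\}_{k\geq 0}$ is
the formal series $X(z)=\sum_{k\geq 0}x_kz^{-k}$.

\section{Problem Setup}

We work in the setting of~\cite{VSB}. At time $k=0,1,\ldots$, the objective is
\begin{equation}\label{eq:objective}
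    f_k(x)=\tfrac12 x^\tp Ax+b_k^\tp x, \qquad x\in\real^d.
\end{equation}
The algorithm produces a point $x_k$ and observes the gradient
$g_k=Ax_k+b_k$. Its iterates are the output of a linear filter $C(z)$,
initially at rest, whose input is the gradient:
\begin{equation}\label{eq:algorithm}
    X(z)=C(z)G(z), \qquad G(z)=AX(z)+B(z).
\end{equation}
Throughout, we fix constants $0<\mu<L$ with \emph{condition ratio}
$\kappa:=L/\mu$. We also fix a \emph{model}, that is, a real polynomial
\[
    m(z)=z^n+m_{n-1}z^{n-1}+\cdots+m_0, \qquad n\geq 1,
\]
whose roots all have modulus one. Repeated roots are allowed.

\begin{assumption}[Curvature]\label{as:A}
The matrix $A$ is symmetric and its spectrum is contained in $[\mu,L]$.
\QEDB\end{assumption}

\begin{assumption}[Time variation]\label{as:b}
We have $B(z)=B_N(z)/m(z)$, where $B_N\in\real^d[z]$ has degree at most $n$
and is a nonzero vector at each root of $m$.
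\QEDB\end{assumption}

The last condition says that $m$ is the least common denominator of the
entries of $B$. An objective satisfying both assumptions is called
\emph{admissible}. The next assumption combines Assumptions~3 and~4
of~\cite{VSB}.

\begin{assumption}[Minimal-order filter]\label{as:C}
We have $C(z)=\frac{h(z)}{m(z)}I_d$, where $h\in\real[z]$ has degree less
than $n$.
\QEDB\end{assumption}

Since $C$ is strictly proper, $x_k$ depends only on $g_0,\ldots,g_{k-1}$, and
so~\eqref{eq:algorithm} determines the iterates uniquely.

\begin{example}[Gradient descent]
The choice $m(z)=z-1$ and $h(z)=-\alpha$ gives $x_{k+1}=x_k-\alpha g_k$.
\QEDB\end{example}

\begin{definition}[Convergence rate]\label{def:rate}
Let $x_k^\star:=-A^{-1}b_k$ be the minimizer of $f_k$. The \emph{convergence
rate} of~\eqref{eq:algorithm} on the objective~\eqref{eq:objective} is
\[
    \limsup_{k\to\infty}\,\|x_k-x_k^\star\|^{1/k}.
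\]
The \emph{worst-case convergence rate} $\rho$ is the supremum of this quantity
over all admissible objectives.
\QEDB\end{definition}

\begin{problem}\label{prob:main}
Find the least value of $\rho$ among the filters in Assumption~\ref{as:C},
together with a filter that has this rate.
\QEDB\end{problem}

\section{Preliminaries}

We record two observations. First, eliminating $X$ from~\eqref{eq:algorithm}
and multiplying by $m$ gives
\begin{equation}\label{eq:loop}
    \bigl(m(z)I_d-h(z)A\bigr)\,G(z)=B_N(z).
\end{equation}
Second, $g_k=A(x_k-x_k^\star)$ with $A$ invertible, so the convergence rate
equals $\limsup_k\|g_k\|^{1/k}$. By the root test, the series $G(z)$ converges
for $|z|>\rho$. At each such point, \eqref{eq:loop} is therefore an equality of
vectors in $\mathbb{C}^d$.

\section{Lower Bound on the Convergence Rate}

We can now prove the main theorem of~\cite{VSB}.

\begin{theorem}[Lower bound on the worst-case rate]\label{thm:main}
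Every filter satisfying Assumption~\ref{as:C} has worst-case convergence rate
$\rho\geq\rtv$.
\end{theorem}

\begin{proof}
For $\lambda\in\{\mu,L\}$, let $p_\lambda:=m-\lambda h$, which is monic of
degree $n$. On the admissible objective with $A=\lambda I_d$ and $B_N=e_1$,
equation~\eqref{eq:loop} reads $p_\lambda(z)G(z)=e_1$, so $p_\lambda$ has no
root with $|z|>\rho$. Taking products of roots gives
\begin{equation}\label{eq:product}
    |p_\lambda(0)|\leq\rho^n \qquad\text{and}\qquad |m(0)|=1.
\end{equation}
The filter cancels in the combination $Lp_\mu-\mu p_L=(L-\mu)\,m$. Hence
\[
    L-\mu=|Lp_\mu(0)-\mu p_L(0)|\leq(L+\mu)\,\rho^n. \qedhere
\]
\end{proof}

The proof explains the exponent in~\eqref{eq:TV}. With $\alpha:=h(0)/m(0)$,
the product of the closed-loop poles has modulus $|1-\alpha\lambda|$, which is
the contraction factor of one gradient step of size $\alpha$. Whatever the
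filter, its $n$ closed-loop poles must share the contraction of that one step.

The proof of the theorem is complete. The rest of this section shows that the
short argument loses nothing, and that it also applies under weaker
hypotheses.

\begin{remark}[The other coefficients]
The proof in~\cite{VSB} passes through the bound
\[
    \rho\geq\max_{1\leq j\leq n}
    \biggl(\frac{|m_{n-j}|}{\binom{n}{j}}\cdot
    \frac{\kappa-1}{\kappa+1}\biggr)^{1/j}.
\]
Since $|m_{n-j}|\leq\binom{n}{j}$, no term exceeds $\rtv$. This bound thus
follows from Theorem~\ref{thm:main}.
\QEDB\end{remark}

\begin{remark}[A single objective]
If $d\geq2$, the two objectives can be merged by taking
$A=\diag(\mu,L,\ldots,L)$ and $B_N=e_1+e_2$. The first two rows
of~\eqref{eq:loop} are then $p_\mu G_1=1$ and $p_LG_2=1$, and the proof
applies as before. Every filter in Assumption~\ref{as:C} therefore has rate at
least $\rtv$ on this one objective, whose Hessian has condition number
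exactly~$\kappa$.
\QEDB\end{remark}

\begin{remark}[A prescribed signal]
The bound persists if any $b$ satisfying Assumption~\ref{as:b} is fixed and
$\rho$ is the supremum over $A$ alone. Indeed, for $A=\lambda I_d$ with
$\lambda\in[\mu,L]$, equation~\eqref{eq:loop} shows that a root of
$p_\lambda=m-\lambda h$ with modulus above $\rho$ is a zero of $B_N$. There
are finitely many such zeros. As $m$ vanishes at none of them, each is a root
of $p_\lambda$ for at most one $\lambda$. So~\eqref{eq:product} holds for all
but finitely many $\lambda\in[\mu,L]$, and by continuity it holds at $\mu$
and~$L$.
\QEDB\end{remark}

The same argument covers filters that couple the coordinates, which are
excluded from the theorem in~\cite{VSB}.

\begin{proposition}[Matrix-valued filters]\label{prop:matrix}
Let $C(z)=H(z)/m(z)$, where $H\in\real^{d\times d}[z]$ has degree less than
$n$. Then $\rho\geq\rtv$.
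\end{proposition}

\begin{proof}
Equation~\eqref{eq:loop} becomes $P_AG=B_N$ with $P_A:=mI_d-AH$. Let $A$
satisfy Assumption~\ref{as:A}. Taking $B_N=e_1,\ldots,e_d$ in turn shows that
$P_A(z)$ is surjective for $|z|>\rho$. Since $\det P_A$ is monic of degree
$nd$, we obtain $|\det P_A(0)|\leq\rho^{nd}$.

For $A=\diag(\lambda_1,\ldots,\lambda_d)$, the number $\det P_A(0)$ is affine
in each $\lambda_i$ separately, and it has modulus one at $A=0$. Every affine
function $\phi$ satisfies $L\phi(\mu)-\mu\phi(L)=(L-\mu)\phi(0)$, and so
\[
    \max\{|\phi(\mu)|,|\phi(L)|\}\geq\rtv^n\,|\phi(0)|.
\]
Starting from $A=0$, move each $\lambda_i$ in turn to whichever of $\mu$ and
$L$ gives the larger modulus. The final matrix satisfies
Assumption~\ref{as:A} and has $|\det P_A(0)|\geq\rtv^{nd}$. Hence
$\rho\geq\rtv$.
\end{proof}

\section{Controller Design via Pole Reflection}

To finish Problem~\ref{prob:main}, we exhibit a filter that attains the bound.
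Write $r:=\rtv\in(0,1)$ and define
\[
    \tilde m(z):=r^{2n}\,m(z/r^2), \qquad
    \gamma:=\frac12\Bigl(\frac1\mu+\frac1L\Bigr).
\]
The polynomial $\tilde m$ is real and monic. Its roots are the reflections
$r^2\omega$ of the roots $\omega$ of $m$ in the circle $|z|=r$. Reflecting
poles in the stability boundary is a classical device from minimum-energy
control~\cite{KS}, and related Riccati-based designs for uncertain gains
appear in~\cite{FX,YX}. In the present setting the design can be verified
directly.

\begin{theorem}[Optimal filter for every model]\label{thm:design}
The filter with numerator
\begin{equation}\label{eq:design}
    h(z)=\gamma\bigl(m(z)-\tilde m(z)\bigr)
        =\gamma\sum_{i=0}^{n-1}\bigl(1-r^{2(n-i)}\bigr)m_iz^i
\end{equation}
satisfies Assumption~\ref{as:C} and has $\rho=\rtv$.
\end{theorem}

\begin{proof}
The degree of $h$ is less than $n$, so by Theorem~\ref{thm:main} it remains to
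show that $\rho\leq r$. Let $|z|>r$. For $|\omega|=1$,
\[
    |z-r^2\omega|^2-r^2|z-\omega|^2=(1-r^2)(|z|^2-r^2)>0.
\]
Multiplying the inequalities $|z-r^2\omega|>r|z-\omega|$ over the roots of $m$
gives $|\tilde m(z)|>r^n|m(z)|$. The interval $[1/L,1/\mu]$ has midpoint
$\gamma$ and half-length $\gamma r^n$, so
$|1-\gamma\lambda|\leq\gamma\lambda r^n$ for all $\lambda\in[\mu,L]$. For such
$\lambda$,
\begin{align*}
    |m(z)-\lambda h(z)|
    &=|\gamma\lambda\,\tilde m(z)+(1-\gamma\lambda)\,m(z)|\\
    &\geq\gamma\lambda\bigl(|\tilde m(z)|-r^n|m(z)|\bigr)>0.
\end{align*}
Now take any admissible objective, and let $u$ be an eigenvector of $A$ with
eigenvalue $\lambda$. By~\eqref{eq:loop},
$u^\tp G=u^\tp B_N/(m-\lambda h)$. This proper rational function has no pole
with $|z|>r$, so $\limsup_k|u^\tp g_k|^{1/k}\leq r$. The eigenvectors of $A$
span $\real^d$, and therefore $\rho\leq r$.
\end{proof}

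\begin{example}[Models of low degree]
For $m(z)=z-1$, formula~\eqref{eq:design} gives $h=-\tfrac{2}{L+\mu}$, which
is optimally tuned gradient descent. For $m(z)=z^2-2\cos(\theta)z+1$, it gives
\[
    h(z)=-\frac{2\cos\theta}{L}\,z+\frac{2}{L+\mu}.
\]
For the product of these two models, it gives
\[
    h(z)=\gamma(1+2\cos\theta)(1-r^2)\,z\,(1+r^2-z)-\frac{2}{L+\mu}.
\]
These agree with the root locus designs in~\cite[Sec.~V]{VSB}.
\QEDB\end{example}

\section{Conclusions}

The lower bound of Van~Scoy and Bianchin follows from two explicit objectives
and the identity $Lp_\mu-\mu p_L=(L-\mu)m$, evaluated at the origin. Together
with the filter~\eqref{eq:design}, this shows that $\rtv$ is the optimal
worst-case rate for every model, whether the filter numerator is scalar or
matrix-valued. The proof uses the fact that the filter denominator has
constant term of modulus one. Additional poles inside the unit disk destroy
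this property, so the argument does not give sharp bounds for accelerated
methods.

\end{document}
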